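\documentclass{article}

\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}

\title{An Exact Beta Law for Conformal Prediction\\ Using E-Test Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-based conformal predictor can reuse its calibration set because its error probability, given that set, follows Wilks' Beta law. We prove that the same law governs the mean-based \textit{BB statistic} of Balinsky and Balinsky, even when the loss is learned on the calibration set itself, by averaging over any algebraic family of squared losses. We construct a randomised predictor that sees the calibration set only through a sum, rejects with probability proportional to the BB statistic, and makes errors with exactly the joint law of a rank predictor. Consequently, for $n$ calibration points and a family of dimension $d$, the conditional mean of the statistic is dominated in convex order by a rescaled $\mathrm{Beta}(d,n+1-d)$ variable. This bound is sharp. It needs no boundedness, moment or stability assumption.
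\end{abstract}

\section{Introduction}

For background on Conformal Prediction (CP) we refer to \cite{VGS}, and for its e-value version to \cite{VovkE,GBJ}. Recall that random variables are \textit{exchangeable} if reordering them does not change their joint law.

Rank-based CP offers more than a bound on the probability of one error. The entire joint law of its errors is known, and it does not depend on the data distribution \cite{Wilks,Vovk12,GBR}.

\begin{lemma}\label{rank}
Let $L_1,\ldots,L_{n+m}$ be exchangeable and almost surely distinct, let $1\le d\le n$, and let
\[
\beta\sim\mathrm{Beta}(d,n+1-d).
\]
Record an error at $j$ if $L_{n+j}$ exceeds the $d$-th largest of $L_1,\ldots,L_n$. The $m$ error indicators are distributed as $m$ tosses of one coin with random bias $\beta$. For i.i.d.\ scores, the probability of an error given $L_1,\ldots,L_n$ is distributed as $\beta$.
\end{lemma}

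This lemma is the reason why one calibration set can serve many predictions. It extends to Tukey's blocks \cite{Tukey} and to fully supported convex scenario programs \cite{CG}, where again a few sample points determine the boundary of the prediction region. Robbins \cite{Robbins} showed that, under regularity conditions, order statistics are the only non-randomised one-dimensional limits with a distribution-free coverage law.

Balinsky and Balinsky \cite{BB24} replaced ranks by means. For exchangeable non-negative losses, their \textit{BB statistic}
\begin{equation}\label{bb}
F=\frac{L_{n+1}}{(L_1+\cdots+L_{n+1})/(n+1)}
\end{equation}
has expectation $1$, so that $P\{F\ge1/\alpha\}\le\alpha$. This expectation averages over the calibration set. To keep that set and still use $F$ as an e-test statistic, for instance to multiply its values over a stream of test points, one must control
\[
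V=\E(F\mid\text{calibration set}).
\]
In \cite{BB25} the same authors ask when a calibration set can be reused. They give an answer for a fixed bounded loss, based on Hoeffding's inequality, and leave the tightness of the correction open.

The problem is harder when the loss is learned from $Z_1,\ldots,Z_{n+1}$, as happens whenever a covariance matrix is estimated. Here is a version of an example of Bian and Barber \cite{BianBarber}. Let the $Z_i$ be independent and uniform modulo $d$, and let the loss of $z$ be the indicator of $z=Z_1+\cdots+Z_{n+1}$. With $0/0=0$ and $n$ large, $V$ is close to $d$ with probability $1/d$, and is zero otherwise. For this reason, guarantees for learned scores typically assume stability \cite{LiangBarber,LRC} or rest on Markov's inequality \cite{Colombo}. For the Mahalanobis loss, the expectation is treated in \cite{SYM,SVG,Cohen}, and the leave-one-out argument of \cite{ACSZ} bounds the upper tail up to a constant factor.

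Our main result (Theorem~\ref{main}) is an exact counterpart of Lemma~\ref{rank} for the BB statistic with a learned loss. It gives the best possible bound on $\E g(V)$ for every convex $g$ at once.

The proof uses several known ideas. For one fixed loss, the construction reduces to the Laplace transform device of Marshall and Olkin \cite{MO}. The use of the Cauchy--Binet formula comes from volume sampling \cite{DW}, and the identification of a Beta law by its moments follows \cite{CG}. The matrix $\int\theta\theta^*\,dQ_S$ that underlies our learned loss is, up to normalisation, the moment map in the theory of balanced embeddings \cite{Donaldson}. To our knowledge, the exact law is new for $d>1$, already for the Mahalanobis loss.

\section{Main Result}

Let $\mathcal Z$ be the space of observations, and let $*$ denote the conjugate transpose.

\begin{definition}
An \textbf{algebraic family of losses} of dimension $d\ge1$ is a family
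\[
L_\theta(z)=|\varphi(z)^*\theta|^2,\qquad\theta\in\Theta,
\]
where $\varphi:\mathcal Z\to\CC^p$ is measurable and $\Theta\subseteq\CC^p$ is an irreducible algebraic cone of complex dimension $d$. (An algebraic cone is a common zero set of homogeneous polynomials.)
\end{definition}

Examples of $\Theta$ are $\CC^d$, the tensor powers $\{a^{\otimes k}:a\in\CC^d\}$, and the matrices of rank at most $r$. The features may be real, but the parameter must be allowed to be complex.

For observations $Z_1,Z_2,\ldots$ put
\[
\varphi_i=\varphi(Z_i),\qquad S_t=\sum_{i=1}^t\varphi_i\varphi_i^*,\qquad\text{so that}\qquad\theta^*S_t\theta=\sum_{i=1}^tL_\theta(Z_i).
\]
Call a positive semidefinite matrix $S$ \textit{admissible} if $\theta^*S\theta>0$ for every non-zero $\theta\in\Theta$. This corresponds to a non-zero denominator in (\ref{bb}). Lemma~\ref{generic} shows that it can always be arranged.

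Let $D$ be the degree of $\Theta$, and let $\sigma$ be the $2d$-dimensional surface measure on its regular points. At a regular point $\theta$, let the columns of $U_\theta\in\CC^{p\times d}$ form an orthonormal basis of the tangent space. For admissible $S$ set
\[
J_S(\theta)=\det(U_\theta^*SU_\theta),\qquad
Q_S(d\theta)=\frac{1}{D\pi^d}\,J_S(\theta)\,e^{-\theta^*S\theta}\,\sigma(d\theta).
\]
Lemma~\ref{mass} shows that $Q_S$ is a probability measure. The \textit{learned loss} is
\[
\bar L_S(z)=\int L_\theta(z)\,Q_S(d\theta).
\]
We learn it from the calibration set $Z_1,\ldots,Z_n$ together with a candidate test point $z$. By Lemma~\ref{mass}, the $n+1$ learned losses add up to $d$. The BB statistic (\ref{bb}) of this loss is therefore
\[
F(z)=\frac1\epsilon\,\bar L_{S_n+\varphi(z)\varphi(z)^*}(z),\qquad\text{where }\epsilon=\frac{d}{n+1}.
\]
If $\Theta=\CC^d$, then $Q_S$ is the complex Gaussian law with covariance $S^{-1}$, and $\bar L_S=\varphi^*S^{-1}\varphi$ is the Mahalanobis loss. Taking $d=1$ and $\varphi=\sqrt L$ gives back the statistic of \cite{BB24}. From now on $\beta\sim\mathrm{Beta}(d,n+1-d)$.

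\begin{theorem}\label{main}
Let $n\ge d$, let $Z_1,\ldots,Z_{n+m}$ be exchangeable, and let $S_n$ be almost surely admissible. Given the data, draw one $\theta$ from $Q_{S_n}$ and independent standard exponential variables $\xi_1,\ldots,\xi_m$. Define the errors
\[
I_j=\mathbf 1\{L_\theta(Z_{n+j})>\xi_j\},\qquad j=1,\ldots,m.
\]
Then:
\begin{itemize}
\item[(i)] $P\{I_j=1\mid Z_1,\ldots,Z_{n+m}\}=\epsilon F(Z_{n+j})$.
\item[(ii)] $I_1,\ldots,I_m$ are distributed as $m$ tosses of one coin with random bias $\beta$.
\item[(iii)] If the observations are i.i.d.\ with law $\mu$, the conditional error probability
\[
W=\int\bigl(1-e^{-L_\theta(z)}\bigr)\,\mu(dz)
\]
has exactly the $\mathrm{Beta}(d,n+1-d)$ distribution.
\end{itemize}
\end{theorem}

These laws depend neither on the data distribution nor on $p$, $D$ or $\varphi$. A predictor that ignores the data could satisfy (ii) alone. The content of the theorem is that (i) and (ii) hold together.

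We need one classical fact from complex geometry \cite{Thie}, \cite[Chapter~5]{Mumford}. An irreducible algebraic cone of dimension $d$ and degree $D$ satisfies
\begin{equation}\label{volume}
\sigma\{\theta\in\Theta:|\theta|\le r\}=D\,\frac{\pi^dr^{2d}}{d!}\qquad\text{for all }r>0.
\end{equation}
Invertible linear maps preserve both the dimension and the degree.

\begin{lemma}\label{mass}
Let $S$ be admissible, $x\in\CC^p$ and $S'=S+xx^*$. Then
\[
Q_S(\Theta)=1,\qquad
\int\theta^*S\theta\,dQ_S=d,\qquad
\int\bigl(1-e^{-|x^*\theta|^2}\bigr)\,dQ_S=\int|x^*\theta|^2\,dQ_{S'}.
\]
\end{lemma}

\begin{proof}
Integrating $e^{-r^2}$ against (\ref{volume}) gives $\int_\Theta e^{-|\theta|^2}d\sigma=D\pi^d$. Suppose first that $S$ is invertible. The map $\theta\mapsto S^{1/2}\theta$ takes $\Theta$ bijectively onto a cone of the same dimension and degree. Its real Jacobian on the tangent space at $\theta$ is $J_S(\theta)$. Changing variables gives $Q_S(\Theta)=1$.

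For any admissible $S$, compactness gives $b>0$ with $\theta^*S\theta\ge b|\theta|^2$ on $\Theta$. Also $J_S\le\|S\|^d$. We may thus apply the previous case to $S+\eta I$ and let $\eta\downarrow0$ by dominated convergence. The same bounds justify the two differentiations that follow.

We have $J_{tS}=t^dJ_S$. Differentiating $Q_{tS}(\Theta)=1$ at $t=1$ gives the second identity.

Since $xx^*$ has rank at most one, $J_{S+txx^*}$ is affine in $t$, with slope $J_{S'}-J_S$. Differentiating $Q_{S+txx^*}(\Theta)=1$ at $t=1$ gives
\[
0=\frac1{D\pi^d}\int\bigl(J_{S'}-J_S-|x^*\theta|^2J_{S'}\bigr)e^{-\theta^*S'\theta}\,d\sigma
=1-\int e^{-|x^*\theta|^2}dQ_S-\int|x^*\theta|^2\,dQ_{S'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The third identity of Lemma~\ref{mass} says that
\begin{equation}\label{rep}
\epsilon F(z)=\int\bigl(1-e^{-L_\theta(z)}\bigr)\,Q_{S_n}(d\theta).
\end{equation}
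Since $P\{\xi_j<L\}=1-e^{-L}$ for fixed $L\ge0$, this proves (i).

For a set $T$ of $d$ indices, let $\Phi_T$ be the matrix with columns $\varphi_i$, $i\in T$. By the Cauchy--Binet formula,
\begin{equation}\label{cb}
J_{S_t}(\theta)=\sum_{T\subseteq\{1,\ldots,t\},\ |T|=d}|\det(U_\theta^*\Phi_T)|^2.
\end{equation}
Fix $k\le m$. For each $d$-element set $T\subseteq\{1,\ldots,n+k\}$ define
\[
w_T=\frac1{D\pi^d}\int|\det(U_\theta^*\Phi_T)|^2\,e^{-\theta^*S_{n+k}\theta}\,\sigma(d\theta).
\]
The matrix $S_{n+k}$ is admissible, so the $w_T$ add up to $Q_{S_{n+k}}(\Theta)=1$. This matrix is also a symmetric function of $Z_1,\ldots,Z_{n+k}$, so by exchangeability the $w_T$ share one distribution. Hence $\E w_T=1/\binom{n+k}{d}$. This is the argument of \cite{BB24}, applied to $d$-element sets.

On the other hand,
\[
P\{I_1=\cdots=I_k=0\mid\text{data}\}
=\int e^{-\theta^*(S_{n+k}-S_n)\theta}\,Q_{S_n}(d\theta)
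=\sum_{T\subseteq\{1,\ldots,n\},\ |T|=d}w_T.
\]
Taking expectations,
\begin{equation}\label{moments}
P\{I_1=\cdots=I_k=0\}=\frac{\binom nd}{\binom{n+k}d}
=\prod_{j=0}^{k-1}\frac{n+1-d+j}{n+1+j}=\E(1-\beta)^k.
\end{equation}
By exchangeability, the same holds for any $k$ of the indicators. These probabilities determine the joint law by inclusion--exclusion, which proves (ii).

In the i.i.d.\ case $m$ is arbitrary, and the left side of (\ref{moments}) equals $\E(1-W)^k$. A law on $[0,1]$ is determined by its moments, which proves (iii).
\end{proof}

Formula (\ref{rep}) also shows that the loss need not be relearned for each candidate $z$. We next show that admissibility is a mild condition.

\begin{lemma}\label{generic}
Let $n\ge d$, let $\varphi_1,\ldots,\varphi_n$ be independent, and suppose that $P\{\varphi_i^*\theta=0\}=0$ for every $i$ and every non-zero $\theta\in\Theta$. Then $S_n$ is almost surely admissible.
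\end{lemma}

\begin{proof}
Let $\Theta_j=\{\theta\in\Theta:\varphi_1^*\theta=\cdots=\varphi_j^*\theta=0\}$. Given $\varphi_1,\ldots,\varphi_j$, pick a non-zero point on each of the finitely many irreducible components of $\Theta_j$ that have positive dimension. Almost surely $\varphi_{j+1}$ is orthogonal to none of these points. Each such component is then cut down to a set of smaller dimension. So $\Theta_d$ is a cone of dimension zero, that is, $\Theta_d=\{0\}$.
\end{proof}

Applying this lemma conditionally on the data, we see that Theorem~\ref{main} covers \textit{every} exchangeable sequence once an arbitrarily small independent Gaussian noise is added to each feature vector.

We now remove the randomisation. For i.i.d.\ data with law $\mu$ we have $V=\int F\,d\mu$.

\begin{corollary}\label{convex}
In the setting of Theorem~\ref{main}, every convex $g:\R^m\to\R$ satisfies
\[
\E g\bigl(\epsilon F(Z_{n+1}),\ldots,\epsilon F(Z_{n+m})\bigr)\le\E g(I_1,\ldots,I_m).
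\]
For i.i.d.\ data, every convex $g:\R\to\R$ satisfies
\begin{equation}\label{cx}
\E g(\epsilon V)\le\E g(\beta),
\end{equation}
and for $0<t<1$ and $\ell>0$,
\begin{gather}
P\{\epsilon V\ge t\}\le e\,P\{\beta\ge t\},\qquad P\{\epsilon V\le t\}\le e\,P\{\beta\le t\},\label{tails}\\
P\bigl\{V>1+\sqrt{2\ell/d}+\ell/d\bigr\}\le e^{-\ell}.\label{gamma}
\end{gather}
\end{corollary}

\begin{proof}
The first claim is Jensen's inequality applied to part (i). By (\ref{rep}), $\epsilon V=\E(W\mid Z_1,\ldots,Z_n)$. So (\ref{cx}) follows from part (iii) in the same way.

For (\ref{tails}) we use an argument of Kemperman; see \cite{Bentkus}. The density of $\beta$ is log-concave, hence so is $G(s)=P\{\beta\ge s\}$. With $c=-G'(t)/G(t)>0$, this gives $G(s)\le G(t)e^{-c(s-t)}$ for all real $s$. By Markov's inequality and (\ref{cx}),
\[
P\{\epsilon V\ge t\}\le c\,\E(\epsilon V-t+1/c)_+\le c\int_{t-1/c}^\infty G(s)\,ds\le e\,G(t).
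\]
For the lower tail, apply this argument to $1-\epsilon V$ and $1-\beta$.

Finally, let $\Gamma\sim\mathrm{Gamma}(n+1)$ be independent of $\beta$. Then $\Gamma\beta\sim\mathrm{Gamma}(d)$ and $\E(\Gamma\beta\mid\beta)=(n+1)\beta$. Hence $\E e^{sdV}\le(1-s)^{-d}$ for $0<s<1$, and
\[
\log\E e^{s(dV-d)}\le\frac{ds^2}{2(1-s)}.
\]
The Cram\'er--Chernoff method \cite[Chapter~2]{Massart} now gives (\ref{gamma}).
\end{proof}

Two special cases of (\ref{cx}) are
\[
\operatorname{Var}V\le\frac{n+1-d}{d(n+2)}<\frac1d,\qquad
\E\prod_{j=1}^mF(Z_{n+j})=\E V^m\le\prod_{j=0}^{m-1}\frac{1+j/d}{1+j/(n+1)}.
\]
Both bounds \textit{improve} as more parameters are learned on the calibration set.

This leads to a \textit{reusable BB-predictor}. For $0<\delta<1$, define $q(\delta)$ by $P\{\beta\ge q(\delta)\}=\delta$, and put
\begin{equation}\label{lambda}
\lambda=\min\left\{\frac{q(\delta/e)}{\epsilon},\ \ 1+\sqrt{\frac{2\log(1/\delta)}d}+\frac{\log(1/\delta)}d\right\}.
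\end{equation}
With probability at least $1-\delta$ we have $V\le\lambda$. Given such a calibration set, the variables $F(Z_{n+j})/\lambda$, $j=1,2,\ldots$, are independent e-test statistics. In particular,
\begin{equation}\label{reuse}
P\{F(Z_{n+j})\ge\lambda/\alpha\mid Z_1,\ldots,Z_n\}\le\alpha\qquad\text{for all }j\text{ and all }\alpha>0.
\end{equation}

Rank predictors have one more exact property: when each test point joins the calibration set, their errors are independent \cite{VGS}. The next theorem shows that this also carries over, with $\theta$ changing only after an error. By (\ref{cb}) we have $J_{S_{t-1}}\le J_{S_t}$, so
\[
R_t(d\theta)=Q_{S_t}(d\theta)-e^{-L_\theta(Z_t)}Q_{S_{t-1}}(d\theta)
\]
is a non-negative measure.

\begin{theorem}\label{online}
Let $d\le n<N$, let $Z_1,\ldots,Z_N$ be exchangeable, and let $S_n$ be almost surely admissible. Draw $\theta_n$ from $Q_{S_n}$. For $t=n+1,\ldots,N$, put $\mathrm{err}_t=\mathbf 1\{L_{\theta_{t-1}}(Z_t)>\xi_t\}$, where $\xi_t$ is a fresh standard exponential variable. If $\mathrm{err}_t=1$ and $R_t\ne0$, draw $\theta_t$ from $R_t/R_t(\Theta)$. Otherwise keep $\theta_t=\theta_{t-1}$. Then the variables $\mathrm{err}_t$ are independent, and $P\{\mathrm{err}_t=1\}=d/t$.
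\end{theorem}

\begin{proof}
Condition on the data. If $\theta_{t-1}$ has law $Q_{S_{t-1}}$, then an error has probability $R_t(\Theta)$, and $\theta_t$ has law $e^{-L_\theta(Z_t)}Q_{S_{t-1}}+R_t=Q_{S_t}$. By induction this holds for every $t$.

Let $A$ be an event determined by $\mathrm{err}_{t+1},\ldots,\mathrm{err}_N$. Given the data and the draws up to time $t$, its probability is a function $a(\theta_t,S_t,Z_{t+1},\ldots,Z_N)$. Therefore
\[
P(\{\mathrm{err}_t=0\}\cap A)=\frac1{D\pi^d}\,\E\int a(\theta,S_t,Z_{t+1},\ldots,Z_N)\,J_{S_{t-1}}(\theta)\,e^{-\theta^*S_t\theta}\,\sigma(d\theta).
\]
The same expression with $J_{S_t}$ in place of $J_{S_{t-1}}$ equals $P(A)$. Expand both determinants by (\ref{cb}). The other factors are symmetric in $Z_1,\ldots,Z_t$, so all terms have the same expectation. Counting terms,
\[
P(\{\mathrm{err}_t=0\}\cap A)=\frac{\binom{t-1}d}{\binom td}\,P(A)=\Bigl(1-\frac dt\Bigr)P(A).
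\]
Thus each error has the stated probability and is independent of all later errors jointly.
\end{proof}

\section{Examples and Results}

We apply the theory to three families of losses and then compare it with ranks. All numbers below are computed from formulas; no experiments were run.

\subsection{Conformal Prediction with an estimated covariance}

For $\Theta=\CC^d$, the upper bounds need neither admissibility nor added noise. Given $X_1,\ldots,X_n\in\R^d$, the \textit{leverage} of a new point $x$ is
\[
h(x)=\sup_{a\in\R^d}\frac{(a^\top x)^2}{(a^\top x)^2+\sum_{i=1}^n(a^\top X_i)^2},\qquad 0/0=0.
\]
When $S_n=\sum_{i\le n}X_iX_i^\top$ is invertible, $h(x)=x^\top(S_n+xx^\top)^{-1}x=\epsilon F(x)$.

\begin{theorem}\label{leverage}
Let $n\ge d$ and let $g:\R\to\R$ be convex and non-decreasing. For any exchangeable $X_1,\ldots,X_{n+m}\in\R^d$,
\[
\E g\Bigl(\sum_{j=1}^mh(X_{n+j})\Bigr)\le\E g(K),\qquad\text{where }K\mid\beta\sim\mathrm{Binomial}(m,\beta).
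\]
For i.i.d.\ vectors with any law $\mu$, the mean leverage $H=\int h\,d\mu$ satisfies $\E g(H)\le\E g(\beta)$ and $P\{H>\epsilon\lambda\}\le\delta$.
\end{theorem}

\begin{proof}
Replace each $X_i$ by $X_i+G_i/s$, where the $G_i$ are independent standard Gaussian vectors and $s=1,2,\ldots$. By Lemma~\ref{generic} and Corollary~\ref{convex}, both bounds on expectations hold for the perturbed data.

The leverage is a supremum of lower semicontinuous functions of $(X_1,\ldots,X_n,x)$, so it is lower semicontinuous. The lower limit of the perturbed leverages as $s\to\infty$ is thus at least the original leverage. By Fatou's lemma, the same is true of the mean leverages. Since $g$ is continuous and non-decreasing, Fatou's lemma carries both bounds to the limit. The proofs of the upper tail bounds in Corollary~\ref{convex} used only non-decreasing convex functions, so they apply to $H$.
\end{proof}

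The first part covers a uniform sample of $n$ rows from an arbitrary matrix, the setting in which \cite{Cohen} bounds the expected sum of leverages.

For a second application, let $Y_1,Y_2,\ldots\in\R^r$ be i.i.d., and take $X_i=(1,Y_i)$ and $d=r+1$. Let $\Delta(y)$ be the Mahalanobis distance of $y$ from the sample mean, computed from the sample covariance with divisor $n$. Off the affine hull of the sample, set $\Delta=\infty$. Then $h=(1+\Delta^2)/(n+1+\Delta^2)$. By Markov's inequality, with probability at least $1-\delta$,
\[
P\{\Delta(Y_{n+1})^2\ge s\mid Y_1,\ldots,Y_n\}\le\lambda\,(r+1)\Bigl(\frac1{1+s}+\frac1{n+1}\Bigr)\qquad\text{for all }s>0.
\]
This is a conditional version of Chebyshev's inequality with estimated mean and covariance \cite{SYM,SVG}. It holds even if the population mean does not exist.

Finally, suppose that $n>d$ and that $S_n$ is almost surely invertible. Then $1/(1-H)$ is the harmonic mean, over new points $x$, of the least squares variance factor $1+x^\top S_n^{-1}x$. Since $H$ is a conditional expectation of $W$, Jensen's inequality gives, for every such design distribution,
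\[
\frac{n+1}{n+1-d}\le\E\frac1{1-H}\le\E\frac1{1-\beta}=\frac n{n-d}.
\]

\subsection{Conformal Prediction with one unbounded loss}

The MNIST experiment of \cite{BB24} uses $n=5000$ and the cross-entropy loss. This loss is unbounded, so the Hoeffding correction of \cite{BB25} does not apply to it. With $d=1$ and $\delta=0.01$, formula (\ref{lambda}) gives $\lambda<5.61$ for the original statistic. By Theorem~\ref{sharp} below, no factor smaller than $4.60$ works for all distributions.

A randomised variant costs much less. Attach to each observation an independent uniform unit vector $\omega\in\R^d$, put $X=\sqrt L\,\omega$, and use $F=h/\epsilon$. By Theorem~\ref{leverage}, the guarantee (\ref{reuse}) holds for every distribution of the loss. If $0<\E L<\infty$, then $S_n/n\to(\E L)I/d$, so $F\to L/\E L$, the same limit as for the original statistic. For $d=250$ and $\delta=0.01$ we get $\lambda<1.22$, and $\lambda\to1$ as $d\to\infty$.

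\subsection{Conformal Prediction with higher moments}

Markov's inequality becomes more accurate when applied to a high power of the loss. Nonlinear cones allow this without increasing $d$. For $x\in\R^d$ take
\[
\varphi(x)=x^{\otimes k},\qquad\Theta=\{a^{\otimes k}:a\in\CC^d\},\qquad L_\theta(x)=|a^\top x|^{2k}.
\]
This cone has dimension $d$ for every $k$. By Lemma~\ref{generic}, Theorem~\ref{main} applies to any i.i.d.\ sample with a density as soon as $n\ge d$.

\begin{theorem}\label{power}
For this family, $F$ is unchanged when one invertible linear map is applied to all observations. Suppose that the observations are i.i.d.\ copies of $AY$, where $A$ is invertible, $Y$ has a spherically symmetric density, and $\E|Y|^{2k}<\infty$. Then for every $x$, almost surely,
\[
F(x)\longrightarrow\frac{|A^{-1}x|^{2k}}{\E|Y|^{2k}}\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
Put $C(S)=\int\theta\theta^*\,dQ_S$, so that $\bar L_S=\varphi^*C(S)\varphi$. The bounds in the proof of Lemma~\ref{mass} show that $C$ is continuous on admissible matrices.

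Let $B$ be invertible with $B\Theta=\Theta$. Then $J_{B^*SB}(\theta)$ equals $J_S(B\theta)$ times the real Jacobian of $B$ on the tangent space at $\theta$. So $B$ maps $Q_{B^*SB}$ to $Q_S$, and
\[
B\,C(B^*SB)\,B^*=C(S).
\]
The choice $B=(A^\top)^{\otimes k}$ proves the invariance, and we may assume $A=I$. Scalar $B$ gives $C(tS)=C(S)/t$. The matrix $\Sigma=\E\varphi(Y)\varphi(Y)^*$ is admissible, so the law of large numbers yields
\[
F(x)\to F_\infty(x)=\varphi(x)^*C(\Sigma)\varphi(x)/d.
\]
Orthogonal maps of $\R^d$ preserve $\Sigma$, hence they preserve $F_\infty$. Being homogeneous of degree $2k$, this function is a multiple of $|x|^{2k}$. The second identity of Lemma~\ref{mass} gives $\E F_\infty(Y)=1$, which fixes the multiple.
\end{proof}

For Gaussian data, $\E|Y|^{2k}=d(d+2)\cdots(d+2k-2)\le(d+k-1)^k$. Let $d=100$, $\alpha=0.05$ and $\delta=0.01$, and let $n\to\infty$. With $k=1$, even the uncorrected region $\{F<1/\alpha\}$ has squared Mahalanobis radius $2000$. With $k=18$, the reusable region $\{F<\lambda/\alpha\}$ has squared radius below $141$. The exact Gaussian quantile is $124.3$.

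\subsection{Conformal Prediction with p-value statistics}

The rank predictor is a limiting case of our construction, for every cone. This shows that the bound (\ref{cx}) cannot be improved.

\begin{theorem}\label{sharp}
For every $\Theta$ and every $n\ge d$, there is a sequence of laws of i.i.d.\ feature vectors, each with $S_n$ almost surely admissible, along which $\epsilon V$ converges in distribution to $\beta$.
\end{theorem}

\begin{proof}
Let $\varphi_i=u_i^{-\gamma}G_i$, where the $u_i$ are uniform on $(0,1)$, the $G_i$ are standard complex Gaussian vectors in $\CC^p$, and all are independent. By Lemma~\ref{generic}, almost surely any $d$ of these vectors give an admissible matrix. By Lemma~\ref{mass}, the numbers $c_i=\bar L_{S_{n+1}}(Z_i)$, $i\le n+1$, lie in $[0,1]$ and add up to $d$.

Let $T$ index the $d$ smallest of $u_1,\ldots,u_{n+1}$, and let $u=\max_{i\in T}u_i$. There is $b>0$, not depending on $\gamma$, such that $\sum_{i\in T}|G_i^*\theta|^2\ge b|\theta|^2$ on $\Theta$. For $j\notin T$ this gives
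\[
L_\theta(Z_j)\le\frac{|G_j|^2}{b}\Bigl(\frac u{u_j}\Bigr)^{2\gamma}\,\theta^*S_{n+1}\theta.
\]
Integrating against $Q_{S_{n+1}}$ shows that $c_j\to0$ as $\gamma\to\infty$. Hence $c_i\to1$ for $i\in T$. In particular $c_{n+1}\to\mathbf 1\{u_{n+1}<u_{(d)}\}$, where $u_{(d)}$ is the $d$-th smallest of $u_1,\ldots,u_n$. By bounded convergence, $\epsilon V\to u_{(d)}$ almost surely, and $u_{(d)}$ has the law of $\beta$.
\end{proof}

Thus (\ref{cx}) is sharp for every convex $g$. The smallest constant that bounds $V$ with probability $1-\delta$ for all feature distributions lies between $q(\delta)/\epsilon$ and $q(\delta/e)/\epsilon$. The factor $e$ in the upper tail bound (\ref{tails}) cannot be replaced by a smaller absolute constant. Indeed, for $d=1$ and a constant loss we have $V=1$, while $P\{\beta\ge\epsilon\}=(n/(n+1))^n\to1/e$.

\section{Conclusion}

Rank-based CP has three exact laws: the Beta law of the conditional error probability, the joint law of the errors on a test batch, and the independence of online errors. All three hold for a randomised predictor built from a sum over the calibration set. The reason is that its normalising constant is the degree of an algebraic cone, which the data cannot change.

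Averaging out the randomisation gives the BB statistic of a learned loss. This determines the worst-case cost of reusing a calibration set for every convex criterion, and the worst case is the rank predictor.

The results concern losses that are \textit{averaged} over the family with the weights $Q_S$. They do not cover the loss selected by empirical risk minimisation, and outside the linear case $Q_S$ must in general be sampled numerically. We do not know whether the BB statistic of least squares residuals satisfies (\ref{cx}) with $d=1$ for every number of regressors.

\end{document}
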